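# Offline Reinforcement Learning via Linear-Programming without the Behavior Policy: One Step of Memory Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-programming (LP) methods for offline reinforcement learning (RL) learn a density ratio, and then use the behavior policy to convert it into a policy. For an unknown behavior policy, Ozdaglar, Pattathil, Zhang and Zhang restrict the ratio to be deterministic, which turns their LP into a mixed-integer program. We ask whether this loss of tractability is necessary, and show that the answer depends on the *memory* of the output policy, although the process is fully observed.

Under their assumptions, for a $d$-dimensional polytope of ratios, we give a lifted LP with $\tilde O(1/\sqrt n)$ suboptimality from $n$ samples. It runs in polynomial time with the same separation oracle as the original LP, and uses no behavior policy, policy class or value class. Its policy remembers only the previous state-action pair. For nonnegative features, $d+1$ memory states suffice.

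This amount of memory is essentially optimal. For all constants $\xi,\alpha>0$, attaining even an $\alpha$-fraction of the optimal return with $d^{1-\xi}$ memory states is NP-hard under randomized reductions. In particular, efficient learning of Markov policies would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.

## 1 Introduction

Offline RL seeks a good policy from logged transitions. The LP approach is attractive because it needs coverage of only one optimal policy and leads to convex programs [1–3]. Its variable is the ratio $w$ between an occupancy measure and the data distribution $\mu$.

A ratio is not yet a policy. The standard conversion is $\pi_w(a\mid s)\propto w(s,a)\pi_\mu(a\mid s)$, where $\pi_\mu$ is the behavior policy. Logs often do not record $\pi_\mu$, and in a large state space it cannot be estimated without further assumptions.

Ozdaglar et al. [1, §6.1] observe that $\pi_\mu$ is unnecessary if $w(s,\cdot)$ has at most one nonzero entry at each state. They add this constraint to their LP and retain the $O(1/\sqrt n)$ rate, noting that the resulting mixed-integer program may be harder to solve. Their output is a Markov policy. This is the usual choice, since every occupancy measure is generated by one. However, that Markov policy may be hard to compute when $\pi_\mu$ is unknown. This suggests a question:

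> *Can a policy's memory substitute for knowledge of the behavior policy, and how much memory is needed?*

**Contributions.** We answer both parts in the completeness setting of [1], for a polytope of ratios spanned by $d$ features. In the table, $\varepsilon_n$ is the error bound of [1] for this class, and memory is counted for nonnegative features.

| | $\pi_\mu$ | Output | Computation | Guarantee |
|---|---|---|---|---|
| [1, Thm. 1] | known | Markov | LP | error $\varepsilon_n$ |
| [1, Thm. 6] | unknown | Markov | mixed-integer program | error $O(\varepsilon_n)$ |
| Theorem 1 | unknown | $d+1$ memory states | LP | error $O(d\,\varepsilon_n)$ |
| Theorem 2 | unknown | $d^{1-\xi}$ memory states | NP-hard | any constant fraction of $J^*$ |

Our LP thus pays a factor $d$ in the error for polynomial running time. It also competes with a larger set of ratios than the mixed-integer program does. For that set, memory is necessary even with unlimited computation (§5).

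**Our key techniques: an error bound for split ratios.** At each state $s$, we require $w$ to be an average of nearly valid ratios, each using one action at $s$. The decompositions at different states need not be compatible, so the requirement is convex. On reaching $s$, the policy applies Bayes' rule to guess which component produced the previous state-action pair, and plays that component's action. The unknown $\mu$ cancels in this calculation. Our error bound shows that the policy approximately reproduces the occupancy $\mu w$.

### 1.1 Related Work

**Unknown behavior policies.** One remedy is weighted behavior cloning [2, 4], whose guarantees require a realizable policy class. Another is to optimize over policies directly [5, 6]. In particular, Ko, Tewari and Hong [6] obtain an oracle-efficient $\tilde O(1/\sqrt n)$ rate, assuming a policy class and realizability of the value functions of all its members. Those assumptions are not comparable to ours. Under ours, the only previous method we know is the mixed-integer program of [1].

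**Memory and hardness.** Finding an optimal memoryless policy in a known partially observed process is NP-hard [7]. Cohen and Parmentier [8] strengthen a mixed-integer formulation of that problem with variables indexed by the previous state-action pair. In our setting, states are observed and an optimal Markov policy exists. Our reduction hides information in a random partition of the states, a device used in statistical lower bounds [9, 10].

**Optimization tools.** Our relaxation is one round of disjunctive convexification in the sense of Balas [11]. We sample its constraints as in the scenario approach [12], and control residuals using a barycentric spanner [13].

### 1.2 Notation

We write $[N]=\{1,\dots,N\}$ and use $z=(s,a)$ for a state-action pair. Functions on finite sets are identified with vectors. Logarithms are natural unless a base is shown.

## 2 Background

### 2.1 Model and Setup

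**Discounted MDP.** Consider a Markov decision process (MDP) with finite state and action sets $S,A$, kernel $P$, reward $r\in[0,1]^{S\times A}$, discount $\gamma\in[0,1)$ and initial distribution $\mu_0$. For a possibly history-dependent policy $\pi$, let
$$\theta_\pi(z)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(z_t=z),\qquad J(\pi)=r^\top\theta_\pi,\qquad J^*=\max_\pi J(\pi).$$

**Memory.** An *$M$-state controller* holds a symbol $j_t$ from a set of size $M$, with $j_0$ fixed. It draws $(a_t,j_{t+1})$ from a distribution that depends on $(t,s_t,j_t)$ and on a random seed drawn before the episode. The case $M=1$ includes all Markov policies and their mixtures.

**Offline RL.** The learner knows $\gamma$ and $\mu_0$. It receives i.i.d. samples $(z,r(z),s')$ with $z\sim\mu$ and $s'\sim P(\cdot\mid z)$. It does not know $P$, $r$, $\mu$ or $\pi_\mu(a\mid s)=\mu(s,a)/\mu(s)$.

### 2.2 LP-based Reformulation and Function Approximation

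We are given features $\varphi(z)\in\mathbb R^d$ and a nonempty polytope $\Theta\subset\mathbb R^d$, described by linear inequalities. The ratio class is $W=\{w_\beta=\varphi^\top\beta:\beta\in\Theta\}$. We say the features are *nonnegative* if $\varphi\ge0$ and $\Theta\subset\mathbb R^d_+$.

Let $u(z)=\mu(z)r(z)$. Define the inflow and the flow residual by
$$\mathrm{in}_\beta(s)=(1-\gamma)\mu_0(s)+\gamma\sum_z\mu(z)w_\beta(z)P(s\mid z),$$
$$e_\beta(s)=\sum_a\mu(s,a)w_\beta(s,a)-\mathrm{in}_\beta(s).$$
Call $\beta$ *valid* if $e_\beta=0$, and let $\Theta_0$ be the set of valid $\beta\in\Theta$. For valid $\beta$ with $w_\beta\geq 0$, the vector $\mu w_\beta$ is an occupancy measure with return $u^\top w_\beta$. Call $\beta$ *deterministic* if $w_\beta(s,\cdot)$ has at most one nonzero entry for every $s$.

The following are the assumptions of [1, Theorem 6], specialized to this class.

**Assumption 1 (Boundedness and Sign Completeness).** Every $\beta\in\Theta$ satisfies $0\le w_\beta\le B_W$. A known finite class $B\subset[-1,1]^S$ satisfies $\max_{x\in B}x^\top e_\beta=\|e_\beta\|_1$ for all $\beta\in\Theta$.

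**Assumption 2 (Deterministic Realizability).** Some deterministic $\beta^*\in\Theta_0$ satisfies $u^\top w_{\beta^*}=J^*$.

Together they imply single-policy concentrability with constant $B_W$.

### 2.3 Empirical Formulation

Given $n$ samples $\mathcal D$, define $\hat u$ and $\hat e_\beta$ by replacing the law of $(z,s')$ with its empirical version. For $\delta\in(0,1)$, set
$$\Lambda=d\log(3n)+\log(8|B|/\delta),\qquad E_n=6B_W\sqrt{\Lambda/n},$$
$$F_{\mathcal D}=\{\beta\in\Theta:\ x^\top\hat e_\beta\le E_n\text{ for all }x\in B\}.$$
The LP of [1] maximizes $\hat u^\top w_\beta$ over such a set.

We assume the oracle needed to separate over $F_{\mathcal D}$. Given $\beta$, it finds an $x\in B$ maximizing $x^\top\hat e_\beta$ and returns the corresponding linear inequality. All numerical inputs and oracle outputs are rational. Running times count feature evaluations and oracle calls, and are polynomial in the bit length.

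## 3 $\tilde O(1/\sqrt n)$ Rate in Polynomial Time with One Step of Memory

### 3.1 Error Bound of the Policy Induced by Splits

**Definition 1 (Split).** For a polytope $F\subseteq\Theta$, let
$$F^{s,a}=\{\beta\in F:\ w_\beta(s,a')=0\text{ for all }a'\ne a\},\qquad F^s=\operatorname{conv}\bigcup_aF^{s,a}.$$
A *split* of $\beta\in F^s$ at $s$ is a convex combination $\beta=\sum_a\lambda_{s,a}\beta^{s,a}$ with $\beta^{s,a}\in F^{s,a}$. Terms with $\lambda_{s,a}=0$ are omitted. We call $\beta$ *splittable* if $\beta\in\Theta_0^s$ for every $s$.

Every valid deterministic $\beta$ is splittable, with a single term at each state.

Given $\beta\in F$, let $S_\beta=\{s:\beta\notin F^s\}$. Fix one split at each $s\notin S_\beta$. On reaching such a state from the pair $z$, the *induced policy* plays
$$\pi(a\mid z,s)=\lambda_{s,a}\,\frac{w_{\beta^{s,a}}(z)}{w_\beta(z)}.\tag{1}$$
These numbers sum to one by linearity. At time $0$, or if $w_\beta(z)=0$, the policy plays $a$ with probability $\lambda_{s,a}$. On $S_\beta$ it plays a fixed action.

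**Lemma 1 (Error Bound).** *Under Assumption 1, the induced policy satisfies*
$$\|\theta_\pi-\mu w_\beta\|_1\le\frac1{1-\gamma}\Big(\sum_s\max_{\beta'\in F}|e_{\beta'}(s)|+2B_W\,\mu(S_\beta)\Big).$$

For deterministic $\beta$ and $F=\{\beta\}$, the policy is Markov and we recover [1, Lemma 3] for that ratio. In general, the maximum lies inside the sum because different states use different splits. The next lemma bounds this loss.

**Lemma 2.** *If $\Theta_0\neq\emptyset$, then $\sum_s\max_{\beta\in F}|e_\beta(s)|\le d\max_{\beta\in F}\|e_\beta\|_1$.*

### 3.2 A Lifted LP & Main Result

We use $2n$ samples. The first $n$ form $\mathcal D$. From the others we keep only the starting states $\tilde s_1,\dots,\tilde s_n$. We solve
$$\max_{\beta\in F_{\mathcal D}}\ \hat u^\top w_\beta\qquad\text{s.t.}\quad\beta\in F_{\mathcal D}^{\tilde s_i}\quad\text{for all }i\in[n],\tag{2}$$
breaking ties lexicographically.

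This is an LP. Indeed, $\beta\in F_{\mathcal D}^s$ holds exactly when there are points $(\lambda_a,y_a)$, $a\in A$, in the polyhedral cone $\{(\lambda,\lambda\beta'):\lambda\ge0,\ \beta'\in F_{\mathcal D}\}$ such that
$$\sum_a\lambda_a=1,\qquad\sum_ay_a=\beta,\qquad\varphi(s,a')^\top y_a=0\quad(a'\ne a).\tag{3}$$

Let $\hat\beta$ be the solution and $\hat\pi$ its induced policy. At each state it visits, $\hat\pi$ solves (3) with a deterministic algorithm, so the split depends only on the state.

**Theorem 1.** *Suppose Assumption 1 holds and $\beta^\circ$ is splittable. With probability at least $1-\delta$, Program (2) is feasible and*
$$u^\top w_{\beta^\circ}-J(\hat\pi)\le\frac{30\,d\,B_W}{1-\gamma}\sqrt{\frac{d\log(3n)+\log(8|B|/\delta)}{n}}.$$
*In particular, under Assumption 2 this bounds $J^*-J(\hat\pi)$.*

*Solving (2), and computing each action distribution of $\hat\pi$, take time polynomial in $n$, $|A|$ and the description length of $\Theta$. For nonnegative features, $\hat\pi$ is implemented by a $(d+1)$-state controller.*

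The proofs are in Appendix A. The controller remembers the index of one feature, sampled in proportion to its contribution to $w_{\hat\beta}(z)$.

**Remark 1.** The dependence on $n$, $B_W$ and $1-\gamma$ matches [1, Theorem 6]. No lower bound on the behavior probabilities is needed. Program (2) also imposes constraints at only $n$ states, whereas the mixed-integer program imposes one at every state.

## 4 Hardness with Less Memory

### 4.1 Main Result

Fix a rational $\gamma\in(0,1)$. Call a learner *efficient* if it meets three conditions:

- It uses at most $\mathrm{poly}(d,|A|,B_W,\log|B|)\cdot|S|^{0.99}$ samples.
- It runs in randomized time polynomial in its input length and $|S|$.
- It outputs its controller as a randomized circuit.

This is more generous than Theorem 1 requires at any fixed accuracy.

**Theorem 2.** *Suppose $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $\alpha,\xi\in(0,1)$. Consider instances satisfying Assumptions 1 and 2, with nonnegative features, $|B|=1$ and $J^*=\gamma(1-\gamma)$.*

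1. *No efficient learner that outputs controllers with at most $d^{1-\xi}$ states achieves $\mathbb EJ(\hat\pi)\ge\alpha J^*$ on all such instances.*
2. *For controllers with a constant number $M$ of states, this holds even when $|A|$ and $B_W$ are bounded by constants depending only on $M$ and $\alpha$.*

Efficient learning therefore needs $(1-o(1))\log_2d$ bits of policy memory, and $\lceil\log_2(d+1)\rceil$ bits suffice. By [1], no memory is needed if $\pi_\mu$ is known or computation is unlimited.

### 4.2 Proof Idea: Memory as a Message Between Two Players

A *projection game* $G$ has question sets $\mathcal C,\mathcal V$ and answer sets $\Gamma\subseteq\Sigma$. Each $c\in\mathcal C$ and $i\in[q]$ specify a question $v(c,i)\in\mathcal V$ and a map $\sigma_{c,i}:\Sigma\to\Gamma$. Every element of $\mathcal V$ occurs as some $v(c,i)$.

A referee draws $(c,i)$ uniformly. The first player sees $c$, answers $a\in\Sigma$ and sends a message $j\in[M]$. The second sees $j$ and $v(c,i)$, and answers $b\in\Gamma$. They win if $b=\sigma_{c,i}(a)$. Let $\mathrm{val}_M(G)$ be the largest winning probability.

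We build an MDP whose first two steps simulate the players. The controller's memory is the message.

**Lemma 3.** *Let $M\le\mathrm{poly}(d)$. Suppose an efficient learner achieves $\mathbb EJ(\hat\pi)\ge\alpha J^*$ with $M$-state controllers on the instances of Theorem 2 having*
$$d=|\mathcal C||\Sigma|,\qquad |A|=|\Sigma|,\qquad B_W=3|\Sigma|.$$
*Then a randomized polynomial-time algorithm, given $G$ with $\mathrm{val}_1(G)=1$, finds with probability at least $\alpha/8$ an $M$-message strategy whose winning probability exceeds $\alpha/8$.*

**Lemma 4.** *Fix $\xi,\zeta\in(0,1)$ and let $M=\lfloor(|\mathcal C||\Sigma|)^{1-\xi}\rfloor$. Distinguishing $\mathrm{val}_1(G)=1$ from $\mathrm{val}_M(G)\le\zeta$ is NP-hard under randomized reductions. The same holds for any constant $M$, with $|\Sigma|$ bounded in terms of $M$ and $\zeta$.*

A strategy's winning probability can be computed in polynomial time. Theorem 2 therefore follows from these lemmas with $\zeta=\alpha/8$. They are proved in Appendix B.

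## 5 Extensions Beyond Deterministic Ratios

Theorem 1 applies even if $W$ has no deterministic member, in which case the mixed-integer program is infeasible. Memory can then be necessary for purely statistical reasons.

**Proposition 1.** *For every $\gamma\in(0,1)$ and even $N$, there is a family of instances satisfying Assumption 1, with $9N+7$ states, $d=24$, $B_W=12$ and $|B|=1$, such that:*

1. *Each instance has a splittable $\beta^\circ$ with $u^\top w_{\beta^\circ}=J^*$.*
2. *Every learner that uses $n<N$ samples and outputs a one-state controller has $\mathbb EJ(\hat\pi)\le(17/18+2n/N)J^*$ on some instance.*

On this family, Program (2) has sample complexity independent of $N$. The proof is in Appendix C.

**Remark 2.** Realizability of an arbitrary optimal ratio is not enough, whatever the memory. Take $\gamma=0$, let $\mu_0$ and the state marginal of $\mu$ be uniform on $N$ states, and group four actions into two pairs. At each state, independently choose a uniformly random favorite in each pair. The behavior policy picks a pair uniformly and plays its favorite with probability $1-1/N$.

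Favorites pay $1$, as do both actions of one uniformly random secret pair, common to all states. The remaining action pays $0$. Let $W$ be the convex hull of twice the indicators of the two pairs. Every member is valid, and the secret pair's ratio is optimal. Except with probability $2n/N$, the data contain neither a non-favorite action nor the test state. Every action then has conditional expected reward $3/4$, whereas $J^*=1$.

## 6 Concluding Remarks

For polytopes of density ratios, the LP approach remains tractable without the behavior policy if its output may remember one step. For nonnegative features, we determined the necessary number of memory bits up to a factor $1+o(1)$.

We do not know whether the additional factor $d$ in the error is necessary for efficient algorithms. The average-reward and realizability-only settings of [1] also remain open.

## Appendix A: Omitted Details in §3

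### A.1 Proof of Lemma 1

Under $\pi$, the pairs $z_t$ form a Markov chain. Let $\nu$ be its initial distribution and $Q((s,a),z)=P(s\mid z)\pi(a\mid z,s)$ its column-stochastic transition matrix. Put
$$\theta=\mu w_\beta,\qquad\rho=\theta-(1-\gamma)\nu-\gamma Q\theta.$$
Since $\theta_\pi=(1-\gamma)\nu+\gamma Q\theta_\pi$, we have $(I-\gamma Q)(\theta-\theta_\pi)=\rho$. Hence
$$(1-\gamma)\|\theta-\theta_\pi\|_1\le\|\rho\|_1.$$

Suppose $s\notin S_\beta$. In the split at $s$, only the component $\beta^{s,a}$ puts weight on $(s,a)$, and it uses no other action at $s$. Thus
$$\theta(s,a)=\lambda_{s,a}\sum_{a'}\mu(s,a')w_{\beta^{s,a}}(s,a')=\lambda_{s,a}\big(\mathrm{in}_{\beta^{s,a}}(s)+e_{\beta^{s,a}}(s)\big).$$
By (1),
$$\theta(z)\pi(a\mid z,s)=\lambda_{s,a}\mu(z)w_{\beta^{s,a}}(z).$$
This also holds when $w_\beta(z)=0$, because the components are nonnegative and so both sides vanish. Therefore
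$$(1-\gamma)\nu(s,a)+\gamma(Q\theta)(s,a)=\lambda_{s,a}\,\mathrm{in}_{\beta^{s,a}}(s).$$
Subtracting gives $\rho(s,a)=\lambda_{s,a}e_{\beta^{s,a}}(s)$, and so $\sum_a|\rho(s,a)|\le\max_{\beta'\in F}|e_{\beta'}(s)|$.

For $s\in S_\beta$, the triangle inequality gives
$$\sum_a|\rho(s,a)|\le\sum_a\theta(s,a)+\mathrm{in}_\beta(s)\le2B_W\mu(s)+|e_\beta(s)|.$$
Summing over $s$ proves the lemma. $\square$

### A.2 Proof of Lemma 2

The affine map $\beta\mapsto e_\beta$ vanishes somewhere, so its image is a linear space of dimension at most $d$. Let $k\le d$ be the dimension of the span of the compact set $\{e_\beta:\beta\in F\}$.

Choose $e^1,\dots,e^k$ in this set to maximize the absolute determinant within that span. By Cramer's rule, every member of the set is a combination of them with coefficients in $[-1,1]$. Thus $\max_{\beta\in F}|e_\beta(s)|\le\sum_i|e^i(s)|$. Sum over $s$. $\square$

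### A.3 Proof of Theorem 1

**Concentration.** A volume argument gives a sup-norm $(B_W/n)$-net of $W$ with at most $(3n)^d$ elements. For $w$ in the net and $x\in B$, the variables $w(s,a)(x(s)-\gamma x(s'))$ and $w(z)r(z)$ lie in $[-2B_W,2B_W]$.

By Hoeffding's inequality, all their sample means are within $B_W\sqrt{8\Lambda/n}$ of their expectations, except with probability
$$4|B|(3n)^de^{-\Lambda}=\delta/2.$$
Passing from the net to $W$ adds at most $4B_W/n$. Since $\Lambda>3$, on this event
$$|x^\top(\hat e_\beta-e_\beta)|\le E_n,\qquad|(\hat u-u)^\top w_\beta|\le E_n\qquad(\beta\in\Theta,\ x\in B).\tag{4}$$
The constant $6$ leaves room to round $E_n$ down to a rational number.

By (4), $\Theta_0\subseteq F_{\mathcal D}$, so $\beta^\circ$ is feasible for (2). By (4) and Assumption 1,
$$\|e_\beta\|_1\le2E_n\qquad(\beta\in F_{\mathcal D}).\tag{5}$$
A valid ratio has mean one under $\mu$, so $B_W\ge1$. The claimed bound is therefore trivial if $n<2\Lambda$. Assume from now on that $n\ge2\Lambda\ge2d$.

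**Most states have a split.** Condition on $\mathcal D$, and order parameters lexicographically by $(\hat u^\top w_\beta,\beta_1,\dots,\beta_d)$. For $I\subseteq[n]$, let $\beta_I$ be the maximizer over $F_{\mathcal D}$ subject only to the constraints indexed by $I$, when this problem is feasible.

The set $H=\{\beta\in F_{\mathcal D}:\beta\succ\hat\beta\}$ is convex and disjoint from $\bigcap_iF_{\mathcal D}^{\tilde s_i}$. By Helly's theorem, some subfamily of at most $d+1$ of these $n+1$ sets has empty intersection. The subfamily includes $H$, because all the other sets contain $\hat\beta$. Hence $\hat\beta=\beta_I$ for some $|I|\le d$.

For fixed $I$, the states $\tilde s_i$ with $i\notin I$ are independent of $\beta_I$. If $\mu(S_{\beta_I})>2\Lambda/n$, they all avoid $S_{\beta_I}$ with probability at most $e^{-2\Lambda(n-d)/n}\le e^{-\Lambda}$. There are at most $(3n)^d$ choices of $I$. Thus, outside a further event of probability at most $\delta/2$,
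$$\mu(S_{\hat\beta})\le2\Lambda/n.\tag{6}$$

**Return.** Optimality of $\hat\beta$ and (4) give $u^\top w_{\beta^\circ}\le u^\top w_{\hat\beta}+2E_n$. Lemmas 1 and 2, with (5) and (6), then give
$$u^\top w_{\beta^\circ}-J(\hat\pi)\le2E_n+\frac{2dE_n+4B_W\Lambda/n}{1-\gamma}\le\frac{5dE_n}{1-\gamma}.$$

**Running time.** In the form (3), Program (2) has $d+n|A|(d+1)$ variables. To separate $(\lambda,y)$ from the cone, first check $\lambda\ge0$ and the homogenized inequalities of $\Theta$. These force $y=0$ when $\lambda=0$, since $\Theta$ is bounded. If $\lambda>0$, call the oracle at $y/\lambda$.

Linear optimization over a rational polyhedron with a separation oracle takes time polynomial in the dimension and the bit length of its inequalities [14]. Lexicographic tie-breaking takes $d$ further optimizations over faces. The same method solves (3) at a new state.

**Memory.** Suppose the features are nonnegative. After playing $z$, store $j\in[d]$ with probability $\varphi_j(z)\hat\beta_j/w_{\hat\beta}(z)$. At the next state $s\notin S_{\hat\beta}$, play $a$ with probability $\lambda_{s,a}\beta^{s,a}_j/\hat\beta_j$. One more symbol marks time $0$ and the case $w_{\hat\beta}(z)=0$.

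Given the trajectory up to $z$, the symbol $j$ and the next state are independent. Averaging over $j$ gives (1). $\square$

## Appendix B: Omitted Details in §4

### B.1 Proof of Lemma 3

**The MDP.** Let $N$ be a multiple of $|\Gamma|$. For each $v\in\mathcal V$, let $h_v:[N]\to\Gamma$ be *balanced*, meaning that it takes every value equally often. Fix $g:\mathcal V\to\Gamma$ and $\kappa\in[0,1]$.

The states are $\mathcal C\cup(\mathcal V\times[N])\cup\{\bot\}$, the actions are $\Sigma$, and $\mu_0$ is uniform on $\mathcal C$. We call $\tau$ the *tag* of the state $(v,\tau)$. Define
$$\pi_\mu(b\mid v,\tau)=(1-\kappa)\mathbf 1\{b=h_v(\tau)\}+\kappa/|\Gamma|\qquad(b\in\Gamma).$$
From $(c,a)$, draw $i\in[q]$ uniformly, put $v=v(c,i)$, and move to $(v,\tau)$ with probability
$$\frac{|\Gamma|}{N}\,\pi_\mu(\sigma_{c,i}(a)\mid v,\tau).$$
These probabilities sum to one because $h_v$ is balanced. Every other transition leads to $\bot$.

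At $(v,\tau)$, the actions $h_v(\tau)$ and $g(v)$ pay $1$. All other rewards are $0$. Thus $J^*=\gamma(1-\gamma)$, and $J(\pi)/J^*$ is the probability of collecting a reward.

Let $\omega$ be the law of $v(c,i)$, and fix $a_0\in\Sigma$. The distribution $\mu$ is the equal mixture of:

- a uniform pair $(c,a)$;
- a pair $((v,\tau),b)$ with $v\sim\omega$, uniform $\tau$ and $b\sim\pi_\mu(\cdot\mid v,\tau)$;
- the pair $(\bot,a_0)$.

**The ratio class.** Let $\Theta$ consist of all $\beta\in\mathbb R_+^{\mathcal C\times\Sigma}$ such that $\sum_a\beta_{c,a}=1$ for every $c$, and such that
$$\sum_{a:\,\sigma_{c,i}(a)=b}\beta_{c,a}$$
depends on $(c,i)$ only through $v=v(c,i)$. Denote this sum by $p_v(b)$. Set
$$w_\beta(c,a)=3(1-\gamma)|\Sigma|\beta_{c,a},\qquad w_\beta((v,\tau),b)=3\gamma(1-\gamma)|\Gamma|p_v(b),\qquad w_\beta(\bot,a_0)=3\gamma^2,$$
and $w_\beta=0$ elsewhere. Using $1=\sum_a\beta_{c,a}$, all of these are linear forms with nonnegative coefficients. They are at most $3|\Sigma|$ and do not depend on $h$, $g$ or $\kappa$.

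Every $\beta\in\Theta$ is valid. At $c$, inflow and outflow both equal $(1-\gamma)/|\mathcal C|$. At $(v,\tau)$, both equal
$$\gamma(1-\gamma)\,\omega(v)\frac{|\Gamma|}N\sum_bp_v(b)\pi_\mu(b\mid v,\tau).$$
At $\bot$, both equal $\gamma^2$. Hence Assumption 1 holds with $B=\{\mathbf 1\}$.

Suppose $\mathrm{val}_1(G)=1$. Let $(a^*,g)$ be a perfect strategy without messages, and take $\kappa=1/N$. Playing $a^*(c)$ and then $g(v)$ is optimal. The ratio of this policy is $w_{\beta^*}$ with $\beta^*_{c,a}=\mathbf 1\{a=a^*(c)\}$, so Assumption 2 holds. This ratio vanishes wherever $\mu$ does.

**The algorithm.** The learner's sample size satisfies $n\le\mathrm{poly}(|G|)N^{0.99}$. We can therefore choose $N=\mathrm{poly}(|G|)$ with $3n|\Gamma|/N\le\alpha/2$.

Draw independent, uniformly random balanced maps $h_v$. Generate the data using $\kappa=0$, which does not require knowing $g$. Run the learner within its time limit, and draw its controller's seed.

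For each $j\in[M]$ and $v\in\mathcal V$, choose $\tau$ uniformly among the tags for which $(v,\tau)$ is absent from the data. Let $b_j(v)$ be the controller's sampled action at time $1$, state $(v,\tau)$ and memory $j$. Replace actions outside $\Gamma$ arbitrarily.

Use these tables for the second player, and let the first player best-respond. The winning probability is
$$X=\mathbb E_c\max_{j,a}\ \mathbb P_i\big[b_j(v(c,i))=\sigma_{c,i}(a)\big].$$

**Analysis.** The experiments with $\kappa=1/N$ and $\kappa=0$, each consisting of the data and one episode, can be coupled to agree except with probability $(n+1)/N$. With $\kappa=0$, the episode therefore collects a reward with probability at least $\alpha-(n+1)/N$.

In that experiment, let $c,a,j,i$ be the episode's first state, first action, stored symbol and transition index. Its next tag $\tau$ is uniform on a set of size $N/|\Gamma|$. Each sample mentions at most one tagged state, so $(v,\tau)$ appears in the data with probability at most $n|\Gamma|/N$.

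The likelihood of the data depends on $h$ only at the tagged states it mentions. The posterior of $h_v$ is thus invariant under permutations of the absent tags. Condition on the data, controller, seed and $(c,a,j,i)$, and on $\tau$ being absent. Then $\tau$ is uniform among the absent tags, exactly as in the definition of $b_j(v)$.

The paying actions are $h_v(\tau)=\sigma_{c,i}(a)$ and $g(v)=\sigma_{c,i}(a^*(c))$. Consequently,
$$\alpha-\frac{n+1}N\le\frac{n|\Gamma|}N+\mathbb P[b_j(v)=\sigma_{c,i}(a)]+\mathbb P[b_j(v)=\sigma_{c,i}(a^*(c))].\tag{7}$$
The index $i$ is independent of $(c,a,j)$ and of the tables, so each of the last two terms is at most $\mathbb EX$. Hence $\mathbb EX\ge\alpha/4$. Since $X\le1$, we obtain $\mathbb P[X>\alpha/8]\ge\alpha/8$. $\square$

### B.2 Proof of Lemma 4

We use two published results.

**Fact 1 (PCP theorem with parallel repetition [15]).** For each $\zeta>0$, it is NP-hard to distinguish $\mathrm{val}_1(G)=1$ from $\mathrm{val}_1(G)\le\zeta$, with answer sets whose sizes depend only on $\zeta$.

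**Fact 2 (Håstad and Khot [16]).** Fix $k$ and put $m=k^2+4k$. Consider lists of Boolean constraints, each reading $m$ variables and having at most $2^{4k}$ accepting assignments. It is NP-hard to distinguish satisfiable lists from lists in which every assignment satisfies at most a $2^{1-k^2}$ fraction of the constraints.

A union bound over messages gives $\mathrm{val}_M\le M\,\mathrm{val}_1$. Fact 1 therefore proves the claim for constant $M$.

For growing $M$, we combine Fact 2 with a direct-product lemma. The following is a version of the soft-decision argument of Impagliazzo and Wigderson [17], proved here in the form we need.

**Lemma 5.** *For all $\eta,\epsilon\in(0,1)$ there are integers $\ell,R\ge1$ with the following property. Every table $b:[L]^\ell\to\{0,1\}^\ell$ determines a list of at most $\ell(2L)^{\ell R}$ maps $f:[L]\to\{0,1\}$. Whenever a distribution $D$ on $[L]\times\{0,1\}$ satisfies*
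$$\mathbb P_{(v_i,y_i)_{i\le\ell}\sim D^\ell}\big[b(v_1,\dots,v_\ell)=(y_1,\dots,y_\ell)\big]\ge\eta,$$
*some $f$ in the list has $\mathbb P_D[f(v)\ne y]\le\epsilon$.*

*Proof.* Let $I_i$ indicate that the $i$-th output differs from $y_i$. Put $I=\sum_iI_i$ and $Z=\mathbb E2^{-I}\ge\eta$. Let $\nu$ have density $2^{-I}/Z$ with respect to $D^\ell$, and let $\nu_i$ be its marginals.

Jensen's inequality gives $\mathbb E_\nu I\le\log_2\mathbb E_\nu2^I\le\log_2(1/\eta)$. Also,
$$\sum_i\mathrm{KL}(\nu_i\|D)\le\mathrm{KL}(\nu\|D^\ell)\le\log(1/\eta).$$
Hence, for some $i$, both $\mathbb E_\nu I_i$ and $\mathrm{KL}(\nu_i\|D)$ are at most $\Delta=2\log_2(1/\eta)/\ell$.

Call the other $\ell-1$ labeled variables a *context*. Given a context and a variable $v_i$, cast a vote for the $i$-th output of $b$ with weight $2^{-(I-I_i)}$. This does not use $y_i$. The signed vote in favor of $y_i$ is
$$Y=2^{-I}(1-3I_i)\in[-1,1].$$
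Let $\bar Y=\mathbb E[Y\mid v_i,y_i]$. By Pinsker's inequality,
$$\mathbb E|\bar Y/Z-1|\le\|\nu_i-D\|_1+3\mathbb E_\nu I_i\le\sqrt{2\Delta}+3\Delta.$$
Choose $\ell$ so that the right side is at most $\epsilon/4$. Then $\bar Y\ge\eta/2$ except with probability $\epsilon/2$.

When $\bar Y\ge\eta/2$, Hoeffding's inequality shows that the weighted majority over $R$ independent contexts errs with probability at most $e^{-R\eta^2/8}$. Choose $R$ so that this is at most $\epsilon/2$. Some fixed choice of contexts then gives error at most $\epsilon$. The list consists of the majority maps for all choices of $i$ and of $R$ contexts. $\square$

**The game.** Choose $k\ge3$ with
$$(1-\xi)(k^2+3k-2)\le k^2-k-4.\tag{8}$$
Take an instance of Fact 2 on $L$ variables. We may assume that every constraint has an accepting assignment. Let $\ell,R$ come from Lemma 5 with $\eta=\zeta/2$ and $\epsilon=1/(km)$. Set
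$$T=\lceil\log_2(\ell(2L)^{\ell R})\rceil=O(\log L).$$

Let $\mathcal C$ be a list of $2^{(k^2-k-2)T}$ independently sampled $T$-tuples of constraints. An answer to $c$ selects an accepting assignment for each of its constraints, and thus assigns a bit to each of its $mT$ positions. Repeating answers if necessary, take $|\Sigma|=2^{4kT}$.

The referee chooses $\ell$ positions independently and uniformly. The second player sees the variables at those positions and must give the first player's bits. For large $L$, we can identify $\Gamma=\{0,1\}^\ell$ with a subset of $\Sigma$. The game has polynomial size, and a satisfying assignment gives $\mathrm{val}_1(G)=1$.

**Soundness.** Suppose every assignment satisfies at most a $2^{1-k^2}$ fraction of the constraints. Fix a table $b:[L]^\ell\to\{0,1\}^\ell$. Call $c$ *good* for $b$ if some answer to $c$ wins against $b$ with probability at least $\zeta/2$.

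For good $c$, apply Lemma 5 to the variable and answer bit at a uniform position. One of at most $2^T$ assignments, determined by $b$ alone, disagrees with the answer in at most $T/k$ positions. That assignment violates at most $T/k$ constraints of $c$.

A union bound over the assignment and the set of satisfied constraints shows that a random $c$ is good with probability at most
$$2^T\cdot2^T\cdot2^{(1-k^2)(1-1/k)T}\le2^{-(k^2-k-3)T}=:p.$$
The expected number of good questions in $\mathcal C$ is thus at most $p|\mathcal C|=2^T$. By the Chernoff bound, it reaches $6\cdot2^T$ with probability at most $2^{-6\cdot2^T}$.

There are $2^{\ell L^\ell}\le2^{2^T}$ tables. With probability $1-o(1)$, every table therefore has at most a $6p$ fraction of good questions. An $M$-message strategy uses $M$ tables, so
$$\mathrm{val}_M(G)\le\zeta/2+6Mp.$$
Finally, $|\mathcal C||\Sigma|=2^{(k^2+3k-2)T}$, and (8) gives $Mp\le2^{-T}$. Thus $\mathrm{val}_M(G)\le\zeta$ for large $L$. $\square$

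## Appendix C: Proof of Proposition 1

We use the Mermin–Peres magic square [18]. Arrange nine Boolean variables in a $3\times3$ grid, and require even parity in each row and odd parity in each column. The first player receives one of these six lines and gives one of its four satisfying assignments. The second receives a variable on that line. No assignment satisfies all six constraints, so $\mathrm{val}_1\le17/18$.

Apply the construction of Appendix B.1 with $\kappa=0$, paying only the action $h_v(\tau)$. Every $\beta\in\Theta$ is valid and has $u^\top w_\beta=J^*$. The argument for (7), without the term for $g$, bounds the average reward probability of any learned one-state controller by $\mathrm{val}_1+2n/N$.

It remains to show that $\beta^\circ\equiv1/4$ is splittable. Fix a line $c$ and an answer $a$. Give each line the uniform distribution on its satisfying assignments consistent with $a$. Every other line meets $c$ in at most one variable, so all variables outside $c$ have uniform marginals. This defines a point $\beta^{c,a}\in\Theta$.

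The average of these four points is $\beta^\circ$, which gives a split at $c$. Grouping them by the value of a variable $v$ on $c$ gives a split at every $(v,\tau)$. The split at $\bot$ is trivial. $\square$
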